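# Algebraic Machine Learning with noisy labels: what counting misses converges to

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning turns each training example into an axiom, so it fits wrong labels as exactly as right ones. A new example is then given the label with the fewest "misses" among the atoms of the model. We ask what this rule converges to when the labels are noisy, and answer for $n$ examples with a fixed number $d$ of real features. Suppose the model keeps the non-redundant atoms of the freest model that discriminate some negative example. For $d\ge2$ and any bounded density, a label of conditional probability $\eta>0$ has asymptotically $\frac{(2d-1)!}{(d-1)!}(1-\eta^{2d})(\log n)^{d-1}$ misses. If every label is possible everywhere, the rule therefore reaches the Bayes error with zero training error. Keeping all non-redundant atoms changes the answer. For positive Lipschitz densities, the rule then guesses uniformly when $d\le2$, guesses with a bias when $d=3$, and converges to an explicit classifier when $d\ge4$. For a noisy threshold on one feature, this classifier is the exact opposite of the Bayes classifier. The proofs identify atoms with maximal empty boxes, and establish a second-order mean and a central limit theorem for the number of such boxes around a point.

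## Introduction

Algebraic Machine Learning (AML) encodes a task as axioms of a semilattice and decomposes the freest model of these axioms into atoms. Martin-Maroto, Abderrahaman, Méndez and de Polavieja [1] argue that suitable subsets of these atoms generalize, and report no overfitting when training continues past zero error. Later experiments extend the evidence for generalization to small image and tabular datasets [2].

The explanation given in [1] is that an atom can grow only finitely often, after which it causes no false negatives. That analysis assumes that no example is mislabeled. With real features and noisy labels the mechanism is absent: an atom that rules out a label on a region is destroyed when the label appears there, and this eventually happens in every region where the label is possible.

Here we ask what the *fewest misses* classifier of [1] converges to in this situation. Some classifiers are known to fit noise exactly and still reach the Bayes error, the smallest error any classifier can have [3, 4]. We know of no such result for AML, or of any identification of its limit under noise. We find that the limit depends on whether one keeps the atoms that discriminate no negative example, although these atoms do not affect the classification of any training example.

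## Results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has a bounded density $f$ on $Q=(0,1)^d$ and $Y\in\{1,\dots,K\}$. We write
$$\eta_c(x)=\mathbb P(Y=c\mid X=x),\qquad f_c=f\eta_c,\qquad L=\log n,\qquad \kappa=\frac{(2d-1)!}{(d-1)!}.$$
The Bayes error is $\mathrm{err}^*=\mathbb E[1-\max_c\eta_c(X)]$. Limits are taken as $n\to\infty$, with $d$ and $K$ fixed. **Table 1** summarizes the results for the two models defined below.

| Features | Discriminative model | Freest model |
|---|---|---|
| $d=1$ | nearest-neighbor error (for $K=2$) | all labels tie |
| $d=2$ | Bayes error | uniformly random label |
| $d=3$ | Bayes error | label minimizing $120\log S_c(x)+\sigma Z_c$ |
| $d\ge4$ | Bayes error | label minimizing $S_c(x)$ |

**Table 1. Limit of the fewest misses rule** when the $f_c$ are Lipschitz and bounded away from zero. The score $S_c$ is given in **Equation 2**, the $Z_c$ are independent standard Gaussians, and $\sigma>0$ is a constant.

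### Atoms as maximal empty boxes

We use the embedding of numerical features of [1, 2], without rounding. Feature $i$ has constants $l_i(t)$ and $g_i(t)$, where $t$ runs over a finite set of levels that includes the training and test values. Each label $c$ is also a constant, and a point is represented by
$$\mathrm{term}(x)=\odot_i\big(l_i(x_i)\odot g_i(x_i)\big).$$
The positive axioms are $l_i(s)\le l_i(t)$ and $g_i(t)\le g_i(s)$ for $s<t$, together with $Y_j\le \mathrm{term}(X_j)$. The negative axioms are $c\not\le\mathrm{term}(X_j)$ for $c\ne Y_j$.

A *miss* of label $c$ at $x$ is an atom that lies under $c$ and not under $\mathrm{term}(x)$. The classifier returns the label with the fewest misses, breaking ties uniformly at random.

Let $P_c$ be the set of training points with label $c$. The non-redundant atoms of the freest model that are misses of $c$ at $x$ correspond to the maximal open axis-parallel boxes that contain $x$ and no point of $P_c$ (**Supplementary Section 1, Theorem 1**). We compare two models:

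- The **freest model** keeps every non-redundant atom. We write $N_c(x)$ for its number of misses.
- The **discriminative model** keeps the non-redundant atoms that discriminate a negative axiom. Their boxes are those that contain a training point with another label. We write $M_c(x)$ for its number of misses.

The second set consists of exactly the atoms that the subset selection procedure of [1] can pick from the first. Both models satisfy all the axioms and have zero training error.

### The discriminative model reaches the Bayes error

For $d\ge2$ and almost every $x$ with $f_c(x)>0$, we prove that
$$\frac{N_c(x)}{\kappa L^{d-1}}\to1,\qquad \frac{M_c(x)}{\kappa L^{d-1}}\to1-\eta_c(x)^{2d}\tag{1}$$
in probability (**Supplementary Section 4, Theorem 9**). No continuity is assumed.

The exponent $2d$ is the number of facets of a box. A typical maximal box is held in place by one point on each facet. It fails to discriminate exactly when it is also a maximal empty box of the whole sample, with all $2d$ of these points labeled $c$.

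The limit in **Equation 1** decreases with $\eta_c(x)$. Hence the test error tends to $\mathrm{err}^*$ whenever all $\eta_c(X)$ are positive, as happens under uniform label noise of any positive rate. The conclusion can fail with one feature, or if a label is impossible on part of the space (**Supplementary Section 4, Theorem 10**).

### A vanishing fraction of the atoms is enough

Keep each atom of the discriminative model independently with probability $\tau/(\kappa L^{d-1})$. The numbers of misses then converge to independent Poisson variables with means $\tau(1-\eta_c(x)^{2d})$. The limiting training error is at most $(K-1)e^{-\tau}$, and the limiting test error tends to $\mathrm{err}^*$ as $\tau$ grows (**Supplementary Section 4, Theorem 9 (iii)**).

### The freest model converges to another rule

By **Equation 1**, all labels tie to first order in the freest model. The decision is made by the next term, which depends on the density along the $d$ axis-parallel lines through $x$.

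Assume that each $f_c$ is Lipschitz and bounded away from zero. Let $f_{c,i}(t)$ be the value of $f_c$ at the point obtained from $x$ by replacing $x_i$ with $t$, and put
$$T_{c,i}=\int_0^1f_{c,i}(t)\,dt,\qquad u_{c,i}=\frac1{T_{c,i}}\int_0^{x_i}f_{c,i}(t)\,dt,\qquad\theta=\frac{2d-2}{2d-1},$$
$$S_c(x)=f_c(x)^{1-d}\prod_{i=1}^dT_{c,i}\,\big(u_{c,i}(1-u_{c,i})\big)^{\theta}.\tag{2}$$
The label enters $N_c(x)$ through the term $(d-1)\kappa L^{d-2}\log S_c(x)$. This term competes with Gaussian fluctuations of order $L^{(d-1)/2}$. The two orders agree at $d=3$, which gives the last column of **Table 1** (**Supplementary Section 4, Theorem 11**).

The resulting rule can be as bad as possible. Take uniform features and two labels separated by a symmetric noisy threshold on the first feature. For $d\ge4$, the test error of the freest model tends to $1-\mathrm{err}^*$ (**Supplementary Section 4, Theorem 12**). If the Bayes error is 1%, the discriminative model tends to 1% error and the freest model to 99%.

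## Discussion

It is observed in [1] that the freest model does not generalize when a label is accepted only if it has no misses. We have shown that counting misses does not repair this, and that discarding the non-discriminative atoms does. This gives a rigorous instance of the principle of [1] that generalization comes from selecting atoms, in a setting where atoms never mature.

The closest geometric result we know is due to Dumitrescu and Jiang [5]. They found that $n$ uniform points have asymptotically $\frac{(2d-2)!}{(d-1)!}nL^{d-1}$ maximal empty boxes on average. The first-order mean $\kappa L^{d-1}$ is the counterpart of their formula for boxes through a given point. Fill and Naiman [6] analyzed the mean for boxes anchored at a corner. Our question also requires non-uniform densities, the second-order term and the fluctuations. For the central limit theorem we use second-order Poincaré inequalities [7], as Bhattacharjee and Molchanov [8] did for Pareto-minimal points.

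The idea that empty rectangles of many shapes can average out noise comes from layered nearest neighbors [9, 10], and is related to the consistency of interpolating forests [11]. Those methods average labels, whereas fewest misses compares unnormalized counts. For two labels, the boxes of the discriminative model correspond to the prime patterns of Logical Analysis of Data [12]. **Theorem 9** therefore also proves consistency of the unweighted vote over all these boxes.

Our limits involve powers of $\log n$ with $d$ fixed, so they give no numerical prediction for image datasets. They concern the two models above and independent random subsets of the discriminative one. We do not analyze the particular subsets produced by the Sparse Crossing algorithm of [1], or its logistic regression readout.

## Methods

We use four published results. In the first three, $\Pi$ is a Poisson process with finite intensity measure $\mu$, and $F$ is a square-integrable function of $\Pi$. We write $D_zF=F(\Pi\cup\{z\})-F(\Pi)$ and $D^2_{z,z'}=D_zD_{z'}$.

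**Mecke formula** [13, Equation (2.10)]. For $h\ge0$, summing over tuples of distinct points of $\Pi$,
$$\mathbb E\sum h(z_1,\dots,z_m;\Pi)=\int\mathbb E\,h(z_1,\dots,z_m;\Pi\cup\{z_1,\dots,z_m\})\,d\mu^m.$$

**Variance identity** [13, Theorem 1.5]. Give the points independent uniform marks in $[0,1]$, and let $\Pi_s$ consist of the marked points with mark below $s$. Then
$$\operatorname{Var}F=\int\!\!\int_0^1\mathbb E\big[\mathbb E(D_zF\mid\Pi_s)^2\big]\,ds\,d\mu(z)\le\int\mathbb E(D_zF)^2\,d\mu(z).\tag{3}$$

**Normal approximation** [7, Theorem 1.1, followed by Cauchy–Schwarz]. Let $p(z)=\|D_zF\|_4$ and $q(z,z')=\|D^2_{z,z'}F\|_4$. Assume $\int p^2d\mu<\infty$ and $V=\operatorname{Var}F>0$. Put
$$G_1=\int p(z_1)p(z_2)q(z_1,z_3)q(z_2,z_3)\,d\mu^3,$$
$$G_2=\int q(z_1,z_3)^2q(z_2,z_3)^2\,d\mu^3,\qquad G_3=\int p^3\,d\mu.$$
The Wasserstein distance from $(F-\mathbb EF)/\sqrt V$ to a standard Gaussian is at most
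$$\big(4\sqrt{G_1}+\sqrt{G_2}\big)/V+G_3/V^{3/2}.\tag{4}$$

**Strong Lebesgue points** [14]. Let $h$ be bounded and measurable. For almost every $x$, the average of $|h-h(x)|$ over an axis-parallel rectangle containing $x$ tends to zero with the diameter of the rectangle. We call such an $x$ a strong Lebesgue point of $h$.

## Supplementary Information

**Supplementary Section 1** translates atoms into boxes. **Supplementary Section 2** gives the estimates that reduce general densities to uniform ones. **Supplementary Section 3** treats the uniform case, and **Supplementary Section 4** derives the limits of the classifiers.

## 1 Atoms and boxes

### 1.1 Definitions

**Definition 1.** Following [1], an **atom** is identified with the nonempty set of constants above it. It **discriminates** a pair of terms $(s,t)$ if it contains a constant of $s$ and none of $t$. An atom is **compatible** if it discriminates no positive axiom. A compatible atom is **redundant** if it is a union of strictly smaller compatible atoms.

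The compatible atoms form a model of the positive axioms and include the atoms of every other such model. They therefore atomize the freest model. The non-redundant atoms of a model do not depend on its atomization [1, Supplementary Section 1].

**Definition 2.** A **box** is a nonempty product of open intervals in $Q$. A **rectangle** is a product of compact intervals in $Q$, and $|R|$ is its volume. We write $R(x,z)$ for the smallest rectangle containing $x$ and $z$, and $R\vee z$ for the smallest one containing $R$ and $z$. For a finite set $P$, let $\mathcal B(P)$ be the set of maximal boxes disjoint from $P$. Let $N(R;P)$ be the number of these boxes that contain $R$, which may be a single point.

An empty box is maximal if and only if each facet not contained in $\partial Q$ has a point of $P$ in its relative interior. Indeed, a facet without such a point can be moved outward, and any strictly larger box contains the relative interior of a facet. We call these points **supports**. In particular, whether $B\in\mathcal B(P)$ depends only on $P\cap\overline B$.

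### 1.2 Theorems

**Theorem 1.** The non-redundant atoms that discriminate $(c,\mathrm{term}(x))$ are in bijection with the boxes of $\mathcal B(P_c)$ containing $x$. Such an atom discriminates a negative axiom if and only if its box contains a training point.

*Proof.* An atom $U$ is compatible with the chain axioms exactly when its chain constants are the $l_i(t)$ with $t\ge b_i$ and the $g_i(t)$ with $t\le a_i$. Here each $a_i$ is a level or $0$, and each $b_i$ is a level or $1$. Then $U$ contains no constant of $\mathrm{term}(y)$ exactly when $y\in B=\prod_i(a_i,b_i)$. The remaining positive axioms say that $B\cap P_c=\emptyset$ for each label $c\in U$.

A compatible atom with several labels is the union of the atoms obtained by retaining one label at a time, so it is redundant. Suppose $c$ is the only label of $U$. If a strictly smaller compatible atom $U'$ contains $c$, then $U=U'\cup(U\setminus\{c\})$ is redundant. Otherwise $U$ is non-redundant.

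Thus, when $x\in B$, non-redundancy means that $B$ is maximal among the $P_c$-empty boxes whose endpoints are levels, $0$ or $1$. Every member of $\mathcal B(P_c)$ has such endpoints, so this is the same as $B\in\mathcal B(P_c)$. Finally, $U$ discriminates $(c,\mathrm{term}(X_j))$ exactly when $X_j\in B$. ∎

Almost surely, a training point with a label other than $c$ lies in some box of $\mathcal B(P_c)$, while a point of $P_c$ lies in none. This gives zero training error for both models.

The next theorem is the geometric form of the Full Crossing step of [1].

**Theorem 2.** Let $x,z,z'\in Q$.

i) Passing from $\mathcal B(P)$ to $\mathcal B(P\cup\{z\})$ removes exactly the boxes containing $z$. Every new box is the intersection of a removed box with a half-space $\{y_i<z_i\}$ or $\{y_i>z_i\}$.

ii) Adding an example at $z$, with any label, changes each of $N_c(x)$ and $M_c(x)$ by at most $d\,N(R(x,z);P_c)$.

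iii) If $z$ and $z'$ share no coordinate with a point of $P$, then
$$|D^2_{z,z'}N(x;P)|\le2(d+1)^2\,N(R(x,z)\vee z';P).$$

*Proof.* (i) A maximal box that avoids $z$ stays maximal. A new box $B'$ is strictly contained in some $B\in\mathcal B(P)$, and maximality of $B'$ forces $z\in B$. Since $z\notin B'$, the box $B'$ lies in one of the stated half-spaces $H$. The box $B\cap H$ avoids $P\cup\{z\}$, so it equals $B'$.

(ii) If the label is $c$, then $N(R(x,z);P_c)$ boxes containing $x$ are removed. Each produces at most $d$ new boxes containing $x$. If the label is different, only a box containing $z$ can become discriminative.

(iii) Write the second difference as a sum, over boxes $B\ni x$, of second differences of $\mathbf 1\{B\in\mathcal B(\cdot)\}$. Each summand has absolute value at most $2$, and vanishes unless $z,z'\in\overline B$. By (i), a contributing box is obtained from some $B_0\in\mathcal B(P)$ by at most one cut at $z$ and at most one at $z'$. There are at most $(d+1)^2$ choices that retain $x$. By the hypothesis on coordinates, $z,z'\in\overline{B_0}$ implies $z,z'\in B_0$. ∎

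## 2 Moment and comparison estimates

### 2.1 Definitions

In this section and the next, $d\ge2$ and $x\in Q$ is fixed. For $k\in\{0,1,2,\dots\}^d$ we write $|k|=\sum_ik_i$.

**Definition 3.** A bounded function $h\ge0$ is **regular at $x$** if there is $\gamma>0$ such that $\int_Rh\ge\gamma|R|$ for every rectangle $R\ni x$.

This holds at every strong Lebesgue point with $h(x)>0$. Indeed, $R$ contains the rectangle $x+\delta(R-x)$, of volume $\delta^d|R|$. For a small fixed $\delta$, the average of $h$ over this rectangle is at least $h(x)/2$.

**Definition 4.** Given bounded nonnegative functions $f_1,\dots,f_K$, the **Poisson sample** has independent Poisson processes $P_c$ with intensities $nf_c$.

We write $\psi$ for a function of the form
$$\psi(t)=C\,t^{-1/8}e^{-\gamma t}.$$
The positive constants $C,\gamma$ may change from line to line. In $\psi$ they depend only on $d$, the upper bounds of the densities and the constants of regularity.

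### 2.2 Theorems

**Theorem 3.**

i) Let $0<\varepsilon<1$ and $\gamma>0$. For every rectangle $R$ with $t=n|R|>0$,
$$n\int_Q(n|R\vee z|)^{-\varepsilon}e^{-\gamma n|R\vee z|}\,dz\le C_{\varepsilon,\gamma,d}\;t^{-\varepsilon}e^{-\gamma t/2}.$$

ii) For $1\le m\le4$, $\;n\int_Q\psi(n|R(x,z)|)^m\,dz=O(L^{d-1})$.

*Proof.* (i) Let $r_i$ be the sides of $R$. Consider the points $z$ for which side $i$ of $R\vee z$ lies in $[2^{k_i}r_i,2^{k_i+1}r_i)$ for every $i$. They form a set of volume at most $4^d2^{|k|}|R|$. With $u=2^{|k|}t$, this set contributes at most
$$4^du^{1-\varepsilon}e^{-\gamma u}\le C\,2^{-\varepsilon|k|}t^{-\varepsilon}e^{-\gamma t/2}.$$
The sum over $k$ converges.

(ii) In each of the $2^d$ orthants at $x$, write $|z_i-x_i|=m_ie^{-s_i}$, where $m_i\in\{x_i,1-x_i\}$ and $s_i>0$. Use $t=n|R(x,z)|$ in place of $s_d$. Then
$$n\,dz=dt\,ds_1\cdots ds_{d-1}.\tag{5}$$
For fixed $t$, the remaining variables range over a simplex of volume
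$$\frac{1}{(d-1)!}\Big(\log_+\frac{n\prod_im_i}{t}\Big)^{d-1}.\tag{6}$$
The claim follows because $\psi(t)^m(1+|\log t|)^{d-1}$ is integrable on $(0,\infty)$. ∎

**Theorem 4.** Let $\Pi$ be a Poisson process with intensity $nh$, where $h$ is regular at $x$. For every rectangle $R\ni x$ of positive volume,
$$\|N(R;\Pi)\|_4\le\psi(n|R|).$$

*Proof.* Call $y\in\Pi$ visible if the interior of $R\vee y$ contains no point of $\Pi$. Let $V$ be the number of visible points. Every support of a maximal box containing $R$ is visible, so
$$N(R;\Pi)\le(1+V)^{2d}\,\mathbf 1\{R\cap\Pi=\emptyset\}.$$
The measure of a union of $m$ sets is at least the average of their measures. With $t=n|R|$, the Mecke formula and Theorem 3 (i) therefore give
$$\mathbb E[V(V-1)\cdots(V-m+1)]\le\Big(Cn\int_Qe^{-\gamma n|R\vee y|/m}dy\Big)^m\le C_{m,\varepsilon}\,t^{-\varepsilon m}.$$
Taking $\varepsilon=1/(16d)$, we obtain $\mathbb E(1+V)^{16d}\le C(1+t^{-1})$. By Cauchy–Schwarz,
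$$\mathbb EN(R;\Pi)^4\le C(1+t^{-1})^{1/2}e^{-\gamma t/2},$$
and the claim follows on taking fourth roots. ∎

**Theorem 5.** Let $F$ be $N_c(x)$ or $M_c(x)$, and assume that $f_c$ is regular at $x$.

i) For the Poisson sample, $\operatorname{Var}F=O(L^{d-1})$.

ii) Let $\tilde f_1,\dots,\tilde f_K$ be another bounded family, with $\tilde f_c$ regular at $x$. The two Poisson samples can be coupled so that their counts $F$ and $\tilde F$ satisfy
$$\mathbb E|F-\tilde F|\le\sum_{c'}n\int_Q|f_{c'}-\tilde f_{c'}|(z)\,\psi(n|R(x,z)|)\,dz.$$

iii) If $\sum_{c'}f_{c'}$ is a probability density, the Poisson sample and the sample of size $n$ can be coupled so that their values of $F$ agree with probability tending to one. One coupling works for all labels whose densities are regular at $x$.

*Proof.* By Theorems 2 (ii) and 4, adding an example at $z$ changes $F$ by a variable of $L^4$ norm at most $\psi(n|R(x,z)|)$. Equation 3 and Theorem 3 (ii) give (i).

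(ii) Take a unit-rate Poisson process of triples $(z,c',u)$, with $u>0$. At time $s\in[0,1]$, retain the examples $(z,c')$ with
$$u<n\big((1-s)f_{c'}(z)+s\tilde f_{c'}(z)\big).$$
The intermediate densities of label $c$ are regular at $x$ with common constants. Finitely many examples enter or leave, almost surely at distinct times. Thus $|F-\tilde F|$ is at most the sum of the absolute jumps at these times. By the Mecke formula, its expectation is at most the integral of $\psi(n|R(x,z)|)$ over the triples that enter or leave. This is the stated bound.

(iii) Realize the Poisson sample as the first $\nu$ terms of the sequence of examples, where $\nu$ is an independent Poisson variable of mean $n$. With probability tending to one, $|\nu-n|\le n^{2/3}$.

By Theorem 2 (ii), example $j$ changes $F$ only if $R(x,X_j)$ contains no earlier example of label $c$. For $j-1\ge n/2$, this has probability at most
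$$C\int_Qe^{-\gamma n|R(x,z)|/2}dz=O(L^{d-1}/n).$$
A union bound over the $O(n^{2/3})$ relevant indices finishes the proof. ∎

**Theorem 6.** For a bounded function $h$, let $I_n=n\int_Q|h(z)|\,\psi(n|R(x,z)|)\,dz$.

i) If $x$ is a strong Lebesgue point of $h$ and $h(x)=0$, then $I_n=o(L^{d-1})$.

ii) If $h$ is Lipschitz and vanishes on the $d$ axis-parallel lines through $x$, then $I_n=O(L^{d-3})$.

*Proof.* Let $A_k$ be the set of $z\in Q$ with $2^{-k_i-1}<|z_i-x_i|\le2^{-k_i}$ for all $i$. Put
$$e_k=2^{|k|}\int_{A_k}|h|,\qquad E_j=\sum_{|k|=j}e_k.$$
The function $\psi$ is decreasing, and $t\,\psi(2^{-d}t)\le C\min(t,1/t)^{1/2}$. Taking $t=n2^{-|k|}$ on $A_k$, we obtain
$$I_n\le C\sum_{j\ge0}2^{-|j-\log_2n|/2}E_j.$$
It is therefore enough to bound $E_j$.

(i) The $e_k$ are bounded, and tend to zero as $\min_ik_i\to\infty$. For fixed $m$, only $O(j^{d-2})$ of the $O(j^{d-1})$ indices with $|k|=j$ have $\min_ik_i<m$. Hence $E_j=o(j^{d-1})$.

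(ii) Let $m$ be the second smallest entry of $k$. The set $A_k$ lies within distance $\sqrt d\,2^{-m}$ of one of the lines, so $e_k\le C2^{-m}$. If $d\ge3$, at most $d^2(m+1)(j+1)^{d-3}$ indices have given values of $j$ and $m$. Summing over $m$ gives $E_j=O((j+1)^{d-3})$. If $d=2$, then $m\ge j/2$, and $E_j\le C(j+1)2^{-j/2}$ gives the same bound. ∎

## 3 Maximal empty boxes of a uniform process

Let $\Pi$ be a Poisson process on $Q$ with constant intensity $\lambda\to\infty$. Write $N=N(x;\Pi)$ and $\ell=\log\lambda$.

### 3.1 The mean

**Theorem 7.** There is a constant $\beta$, depending only on $d$, such that:

i) The mean number of boxes is
$$\mathbb EN=\kappa\ell^{d-1}+(d-1)\kappa\ell^{d-2}\Big(\beta+\theta\sum_i\log\big(x_i(1-x_i)\big)\Big)+O(\ell^{d-3}).$$

ii) Color each point white independently with probability $\eta>0$. Let $N^\eta$ count the boxes of $\mathcal B(\Pi)$ that contain $x$ and have only white supports. Then
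$$\mathbb EN^\eta=\eta^{2d}\kappa\ell^{d-1}+O(\ell^{d-2}).$$

*Proof.* Almost surely, each facet has at most one support. Consider boxes with sides $w_i=e^{-s_i}$ and volume $v=\prod_iw_i$. Let $k_i\in\{0,1,2\}$ be the number of supported facets orthogonal to axis $i$.

Apply the Mecke formula to the supports. Integrating a white support over a facet orthogonal to axis $i$ gives the factor $\eta\lambda v/w_i$. The box is empty with probability $e^{-\lambda v}$. Integrating over the positions of the facets gives
$$\mathbb EN^\eta=\sum_{k\in\{0,1,2\}^d}\eta^{|k|}\int(\lambda v)^{|k|}e^{-\lambda v}\prod_i\rho_{i,k_i}(ds_i),\tag{7}$$
where the measures on $[0,\infty)$ are
$$\rho_{i,0}=\delta_0,\qquad\rho_{i,1}=\big(\mathbf 1\{w_i>x_i\}+\mathbf 1\{w_i>1-x_i\}\big)ds_i,$$
$$\rho_{i,2}=\frac{\min(w_i,\,x_i,\,1-x_i,\,1-w_i)}{w_i}\,ds_i.$$
The last numerator is the length of the set of $a$ with $0<a<x_i<a+w_i<1$.

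Put $h_i=-\log(x_i(1-x_i))$ and $y=\min(x_i,1-x_i)$. The measures $\rho_{i,0}$, $\rho_{i,1}$ and $\rho_{i,2}-ds_i$ have compact support. Their total masses are, respectively, $1$, $h_i$ and
$$\int_y^{1-y}\frac y{w^2}\,dw+\int_{1-y}^1\frac{1-w}{w^2}\,dw-\int_y^1\frac{dw}w=1-h_i.$$

Expand Equation 7 using $\rho_{i,2}=ds_i+(\rho_{i,2}-ds_i)$. A term with $r$ Lebesgue factors is the integral of $J_{|k|,r}(\lambda e^{-s})$ against a fixed signed measure of compact support in $s$. Here $J_{m,0}(\Lambda)=\Lambda^me^{-\Lambda}$. For $r\ge1$ we have $m\ge2$ and
$$J_{m,r}(\Lambda)=\frac1{(r-1)!}\int_0^\Lambda t^{m-1}e^{-t}(\log\Lambda-\log t)^{r-1}\,dt.$$
Extending this integral to infinity changes it by $O(1/\Lambda)$.

The terms with $r\le d-2$ are therefore $O(\ell^{d-3})$. For $\eta=1$, the term with $r=d$ is
$$\frac{\Gamma(2d)}{(d-1)!}\ell^{d-1}-\frac{\Gamma'(2d)}{(d-2)!}\ell^{d-2}+O(\ell^{d-3}),$$
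and the terms with $r=d-1$ sum to
$$\frac{\ell^{d-2}}{(d-2)!}\sum_i\big[(1-h_i)\Gamma(2d)+h_i\Gamma(2d-1)+\Gamma(2d-2)\big]+O(\ell^{d-3}).$$
Since $\Gamma(2d)/(d-2)!=(d-1)\kappa$ and $1-\Gamma(2d-1)/\Gamma(2d)=\theta$, this proves (i). The only term of order $\ell^{d-1}$ has $|k|=2d$, which proves (ii). ∎

### 3.2 The fluctuations

**Theorem 8.** There is $\sigma\in(0,\infty)$, depending only on $d$, such that:

i) $\operatorname{Var}N/\ell^{d-1}\to\sigma^2$.

ii) $(N-\mathbb EN)/(\sigma\ell^{(d-1)/2})$ converges in distribution to a standard Gaussian.

*Proof.* (i) We find the limit of the integrand in Equation 3. The map $y_i\mapsto(y_i-x_i)/(z_i-x_i)$ sends $x$ to $\mathbf 0$, $z$ to $\mathbf 1=(1,\dots,1)$, and $Q$ to a window $W$. It sends $\Pi$ to the restriction to $W$ of a Poisson process $\Xi$ on $\mathbb R^d$, of intensity $t=\lambda|R(x,z)|$.

Let $\Delta_W$ be the change, on adding $\mathbf 1$, in the number of maximal empty boxes of $W$ containing $\mathbf 0$. The inner integral in Equation 3 is
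$$v(t,W)=\int_0^1\mathbb E\big[\mathbb E(\Delta_W\mid\Xi_s)^2\big]ds.$$
By Theorems 2 and 4, $\|\Delta_W\|_4\le\psi(t)$, uniformly in $W$.

Fix $t$. Prolonging $(0,1)^d$ through one facet gives a half-infinite column. Almost surely, each of the $2d$ columns contains a point of $\Xi$ outside $[0,1]^d$. These points confine every empty box containing $(0,1)^d$ to a bounded random region. Only such boxes contribute to $\Delta_W$.

Hence $\Delta_W$ equals a fixed variable $\Delta$ as soon as $W$ contains the closure of that region. The bound on fourth moments gives $\Delta_W\to\Delta$ in $L^2$ as the distance from $\mathbf 0$ to $\partial W$ tends to infinity. It follows that
$$v(t,W)\to v(t)=\int_0^1\mathbb E\big[\mathbb E(\Delta\mid\Xi_s)^2\big]ds\le\psi(t)^2.$$

Now use Equations 5 and 6, with $\lambda$ in place of $n$. For fixed $t$, all but a vanishing fraction of the simplex has $\min_{i\le d}s_i\ge\sqrt\ell$. On that part, the distance from $\mathbf 0$ to $\partial W$ tends uniformly to infinity. Dominated convergence, with the bound $C\psi(t)^2(1+|\log t|)^{d-1}$, gives
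$$\frac{\operatorname{Var}N}{\ell^{d-1}}\to\sigma^2=\frac{2^d}{(d-1)!}\int_0^\infty v(t)\,dt<\infty.$$

It remains to show that $v(t)>0$. Consider the $2d$ sets in which one coordinate lies in $(-2,-1)$ or in $(2,3)$, and the others lie in $(0,1)$. With positive probability, $\Xi$ has one point in each of them and no other point in $(-2,3)^d$.

In that event, exactly one maximal empty box $B$ contains $[0,1]^d$. Adding $\mathbf 1$ replaces it by the $d$ boxes $B\cap\{y_i<1\}$, each of which has a support on every facet. So $\mathbb P(\Delta=d-1)>0$. Since $\mathbb E(\Delta\mid\Xi_s)\to\Delta$ in $L^2$ as $s\uparrow1$, we obtain $v(t)>0$.

(ii) Use the notation of Equation 4, with $d\mu=\lambda\,dz$, and write $\psi_z=\psi(\lambda|R(x,z)|)$. Theorems 2 and 4 give
$$p(z)\le\psi_z,\qquad q(z,z')\le\psi(\lambda|R(x,z)\vee z'|).$$
By Theorem 3 (i), after enlarging $\psi$,
$$\int q(z,z')\,d\mu(z')\le\psi_z,\qquad\int q(z,z')^2\,d\mu(z')\le\psi_z^2.$$
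Thus $G_2\le\int\psi_z^4\,d\mu$ and $G_3\le\int\psi_z^3\,d\mu$. Using $2p(z_1)p(z_2)\le p(z_1)^2+p(z_2)^2$ and the symmetry of $q$,
$$G_1\le\int\psi_z^2\,\psi_{z'}\,q(z,z')\,d\mu^2\le\int(\psi_z^3+\psi_{z'}^3)\,q(z,z')\,d\mu^2\le2\int\psi_z^4\,d\mu.$$
All three quantities are $O(\ell^{d-1})$ by Theorem 3 (ii). By part (i), the bound in Equation 4 is $O(\ell^{-(d-1)/2})$. ∎

## 4 Limits of the fewest misses rule

### 4.1 The discriminative model

**Theorem 9.** Let $d\ge2$, and let $X$ have a bounded density.

i) Equation 1 holds for each $c$ and almost every $x$ with $f_c(x)>0$.

Assume further that $\eta_c(X)>0$ almost surely for every $c$.

ii) The expected test error of the discriminative model tends to $\mathrm{err}^*$.

iii) Fix $\tau>0$ and keep each of its atoms independently with probability $\tau/(\kappa L^{d-1})$. For almost every $x$ with $f(x)>0$, the misses converge jointly to independent Poisson variables with means $\tau(1-\eta_c(x)^{2d})$. The expected test error has a limit, which tends to $\mathrm{err}^*$ as $\tau\to\infty$. The expected training error is at most $(K-1)e^{-\tau}+o(1)$.

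*Proof.* (i) Let $x$ be a strong Lebesgue point of every $f_{c'}$, with $f_c(x)>0$. By Theorem 5 (iii), we may use the Poisson sample. By Theorems 5 (ii) and 6 (i), replacing each $f_{c'}$ by the constant $f_{c'}(x)$ changes the counts by $o(L^{d-1})$ in $L^1$.

The whole sample $P$ is now a uniform process of intensity $nf(x)$. Each point has label $c$ independently with probability $\eta_c(x)$. A box of $\mathcal B(P_c)$ contains no training point exactly when it belongs to $\mathcal B(P)$ and all its supports have label $c$.

So $N_c-M_c$ is the variable $N^\eta$ of Theorem 7, with $\eta=\eta_c(x)$. That theorem gives
$$\mathbb EN_c=\kappa L^{d-1}+O(L^{d-2}),\qquad\mathbb EM_c=(1-\eta_c(x)^{2d})\kappa L^{d-1}+O(L^{d-2}).$$
Both variances are $O(L^{d-1})=o(L^{2d-2})$ by Theorem 5 (i). Chebyshev's inequality proves the claim.

(ii) By (i), for almost every $x$ with $f(x)>0$, the chosen label maximizes $\eta_c(x)$ with probability tending to one. Integrate over $x$ by dominated convergence.

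(iii) Given the sample, the retained misses are independent binomial variables with $M_c(x)$ trials. Part (i) gives their Poisson limit, and dominated convergence gives the limit of the test error. As $\tau\to\infty$, the Poisson variables divided by $\tau$ converge in probability to $1-\eta_c(x)^{2d}$. The argument of (ii) then applies.

For the training error, condition on $(X_1,Y_1)$. The label $Y_1$ has no misses at $X_1$. For $c\ne Y_1$, all $N_c(X_1)$ boxes are discriminative, and they are determined by the other $n-1$ examples. By (i), the probability that none is retained tends to $e^{-\tau}$. A union bound over $c$ finishes the proof. ∎

**Theorem 10.**

i) For $d=1$ and $K=2$, the expected test error of the discriminative model tends to $\mathbb E[2\eta_1(X)\eta_2(X)]$, the nearest-neighbor error of [15].

ii) For every $d\ge2$, there is a problem with a bounded density and three labels for which this error does not tend to $\mathrm{err}^*$.

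*Proof.* (i) The rule depends only on the order of the points, so we may take $X$ uniform. With probability tending to one, $x$ has a training point on each side. In that case $M_c(x)=0$ if both of its neighbors have label $c$, and $M_c(x)=1$ otherwise. The rule therefore returns the label of a uniformly chosen neighbor.

The right neighbor has label $c$ with probability
$$\int_0^{1-x}\eta_c(x+r)\,n(1-r)^{n-1}dr,$$
which tends to $\eta_c(x)$ at Lebesgue points. The left neighbor behaves in the same way, and the claim follows.

(ii) Take $f_1=f_2=1/3$ and $f_3=\frac23\mathbf 1\{x_1>1/2\}$. Let $x_1<1/2$. By Theorem 9 (i), for almost every such $x$, both $M_1(x)$ and $M_2(x)$ are asymptotic to $(1-4^{-d})\kappa L^{d-1}$.

Every box counted by $N_3(x)$ has left endpoint $0$ in the first coordinate. Rescale the right half of the cube to $Q$. Equation 7 then applies with $\rho_{1,0}=\delta_0$, $\rho_{1,1}=ds_1$ and $\rho_{1,2}=0$. Its leading term is $J_{2d-1,d}$, so
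$$\mathbb EM_3(x)\le\mathbb EN_3(x)\sim\frac{\kappa L^{d-1}}{2d-1}.$$
By Markov's inequality, $M_3(x)<\frac23\kappa L^{d-1}$ with probability at least $\frac12-o(1)$. So label $3$ is chosen with probability at least $\frac12-o(1)$, although $\eta_3(x)=0$. ∎

### 4.2 The freest model

For $d=1$, almost surely $N_c(x)=1$ for every label, so all labels tie.

**Theorem 11.** Let $d\ge2$, and let each $f_c$ be Lipschitz and bounded away from zero. Fix $x\in Q$, and let $\hat c$ be the label chosen by the freest model. Let $Z_1,\dots,Z_K$ be independent standard Gaussians.

i) If $d=2$, then $\hat c$ converges in distribution to a uniformly random label.

ii) If $d=3$, then $\hat c$ converges in distribution to the minimizer of $120\log S_c(x)+\sigma Z_c$.

iii) If $d\ge4$, then $\hat c$ minimizes $S_c(x)$ with probability tending to one.

*Proof.* By Theorem 5 (iii), we may use the Poisson sample. Compare $f_c$ with the product function
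$$\tilde f_c(z)=f_c(x)^{1-d}\prod_if_{c,i}(z_i).$$
It is Lipschitz, bounded away from zero, and equal to $f_c$ on the axis-parallel lines through $x$. By Theorems 5 (ii) and 6 (ii), the corresponding counts satisfy $\mathbb E|N_c-\tilde N_c|=O(L^{d-3})$. The variables $\tilde N_c$ are independent.

The increasing maps
$$z_i\mapsto\frac1{T_{c,i}}\int_0^{z_i}f_{c,i}(t)\,dt$$
preserve maximal empty boxes and send $x$ to $(u_{c,1},\dots,u_{c,d})$. They send the process of intensity $n\tilde f_c$ to a uniform process of intensity
$$\lambda_c=nf_c(x)^{1-d}\prod_iT_{c,i}.$$
Apply Theorems 7 (i) and 8, and expand the powers of $\log\lambda_c$. This gives
$$N_c(x)=\kappa L^{d-1}+(d-1)\kappa L^{d-2}\big(\beta+\log S_c(x)\big)+\sigma L^{(d-1)/2}Z_{c,n}+O_{\mathbb P}(L^{d-3}),$$
where $(Z_{c,n})_c$ converges in distribution to $(Z_c)_c$.

Subtract the terms common to all labels, and divide by the larger of $L^{d-2}$ and $L^{(d-1)/2}$. The limits are $\sigma Z_c$ for $d=2$, $\;120\log S_c(x)+\sigma Z_c$ for $d=3$, and $(d-1)\kappa\log S_c(x)$ for $d\ge4$. In the first two cases the minimizer is almost surely unique, since $\sigma>0$. The three claims follow. ∎

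**Theorem 12.** Let $X$ be uniform, $K=2$ and $\eta_1(x)=\chi(x_1)$. Assume that $\chi:[0,1]\to(0,1)$ is Lipschitz, that $\chi(1-t)=1-\chi(t)$, and that $\chi(t)>1/2$ for $t<1/2$. The expected test error of the freest model tends to:

i) $1/2$ if $d\le2$;

ii) a number larger than $1/2$ if $d=3$;

iii) $1-\mathrm{err}^*$ if $d\ge4$.

*Proof.* The case $d=1$ follows from the tie, so let $d\ge2$. We have $T_{c,1}=1/2$. For $i\ge2$, we have $T_{c,i}=\eta_c(x)$ and $u_{c,i}=x_i$. The powers of $\eta_c(x)$ cancel in Equation 2. Thus $S_c(x)$ is a factor common to both labels times $(u_c(1-u_c))^\theta$, where $u_c=u_{c,1}$.

Now $u_1+u_2=2x_1$, and the symmetry of $\chi$ gives
$$u_1-u_2=2\int_0^{\min(x_1,1-x_1)}(2\chi(t)-1)\,dt>0.$$
Therefore
$$u_1(1-u_1)-u_2(1-u_2)=(u_1-u_2)(1-2x_1)$$
has the sign of $\eta_1(x)-\eta_2(x)$. For every $x$ with $x_1\ne1/2$, the smaller score belongs to the less probable label. Theorem 11 and dominated convergence give the three limits. ∎
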